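# Private Learning with Near-Duplicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy protects one record at a time, but a secret in a training corpus often appears in many nearly identical records. Removing near-duplicates before private training looks like a remedy, yet it is known to destroy even the guarantee for a single record. We show that deduplication and privacy can be combined, on every dataset and for every notion of similarity. We first give a deduplication rule that preserves record-level privacy at almost no cost. We then propose *theta sampling*, a polynomial-time rule that makes any private learner protect every family of mutual near-duplicates, whatever its size. If no record has more than $\kappa$ near-duplicates, theta sampling retains distinct content at rate $\Omega(\varepsilon^2/(\log\kappa\,\log(1/\delta)))$, whereas the standard group-privacy argument gives rate $O(\varepsilon/\kappa)$. We also prove that the factor $\log\kappa$ is necessary.

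## 1 Introduction

Large training corpora are full of near-duplicates (Lee et al., 2022), and repeated text is especially likely to be memorized (Kandpal et al., 2022). Differential privacy (Dwork et al., 2006) is the standard defense against memorization, but its guarantee concerns a single record. If a letter is quoted or reformatted $k$ times, the bound on its privacy loss is multiplied by $k$. This is a central objection to differential privacy for language data (Brown et al., 2022).

The obvious response is to deduplicate first and train privately afterwards. For exact copies this works. For near-copies, Debenedetti et al. (2024) showed that it can invalidate the guarantee altogether. Similarity is not transitive, so one record can be close to many records that are far from each other. Its presence then decides whether all of them are kept, and a private learner is allowed to reveal a change of that size.

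Hu et al. (2024) recovered guarantees for datasets on which the preprocessing has small sensitivity. This leaves open the case in which near-duplicates overlap in arbitrary ways, as they do when part of the corpus is written by an adversary. It also leaves open the original purpose of deduplication, which is to protect all copies of a secret together.

We therefore ask whether a deduplication rule, placed in front of an arbitrary private learner, can

1. preserve the learner's guarantee for single records, and
2. extend that guarantee to entire families of near-duplicates.

### 1.1 Our Results

We answer both questions affirmatively. We assume only that similarity is a symmetric relation that can be tested on pairs of records.

For the first question, a small change to greedy deduplication suffices. We decide the fate of each record by its own independent run of the greedy algorithm. An $\varepsilon$-private learner then remains $(e^\varepsilon-1)$-private, and every record without near-duplicates is kept (Theorem 2.3).

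Our main result concerns the second question. Theta sampling computes weights by a convex program over the Lovász theta body of the similarity graph, and samples records in proportion to these weights. Any $(1,\delta)$-private learner run on the sample is $(\varepsilon,2\delta)$-private with respect to adding or removing a whole family of any size (Theorem 4.2). The amount of distinct data needed grows by a factor of $O(\log\kappa\,\log(1/\delta)/\varepsilon^2)$. To our knowledge, this is the first such reduction for arbitrary similarity relations whose cost is subpolynomial in the number of copies. It also gives user-level privacy for records with several owners, while keeping ownership private.

Finally, we show that every such reduction loses a factor of $\Omega((\log\kappa)/\varepsilon)$ when $\delta\le\varepsilon/\log\kappa$ (Theorem 3.3). Theta sampling is therefore optimal up to a factor of $O(\log(1/\delta)/\varepsilon)$ in this range.

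### 1.2 Related Work

The closest works are those of Debenedetti et al. (2024) and Hu et al. (2024). The former give attacks. The latter bound the privacy cost of preprocessing by its sensitivity over a restricted collection of datasets, and use propose-test-release to obtain unconditional statements. Our privacy guarantees need no restriction or test. More recently, Miranda-Pascual et al. (2026) studied the privacy cost of suppressing records, and Liu et al. (2026) showed that near-duplicate families confound membership inference for individual records.

Protecting a family generalizes node privacy for graphs (Blocki et al., 2013; Kasiviswanathan et al., 2013). Ganesh et al. (2025) study training on records with several owners, under a definition that treats the ownership structure as fixed. Borgs et al. (2018) extend any purely private algorithm from a subset of inputs to all inputs. That extension need not be efficient, and it makes no promise of accuracy on inputs far from the subset.

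We let near-duplicates share a unit of weight. Procaccia et al. (2025) use this technique, with Voronoi weights, to make reward learning robust to approximate clones, and Berriaud et al. (2026) study such weights in general metric spaces. Privacy requires different weights, because it depends on the total change over all records. Appendix A credits the other ingredients of our proofs.

## 2 Model

Let $U$ be a universe of records with a reflexive, symmetric relation $\sim$. We call $u$ and $v$ *similar* if $u\sim v$. A *dataset* is a finite set $X\subseteq U$. Records may carry identifiers, so exact copies count as different records.

A *family* is a set of pairwise similar records. A set is *scattered* if no two of its records are similar. For $I\subseteq X$, let $N[I]$ be the set of records of $X$ that are similar to some record of $I$, and write $N[v]=N[\{v\}]$. A record $v$ is *unique* if $N[v]=\{v\}$. The *multiplicity* of $X$ is $\max_v|N[v]|$, which is at most $|X|$. For a vector $w$, we write $w(K)=\sum_{v\in K}w_v$.

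**Example 2.1.** Call two documents similar if their distance, in any chosen metric, is at most $2r$. Then all documents within distance $r$ of a given text form a family, whether or not that text is in the corpus. Alternatively, call two documents similar if they share a string of 50 tokens. Then all documents containing a given string of that length form a family.

A *learner* $\mathcal A$ is a randomized map on finite multisets of records. It is *$(\varepsilon,\delta)$-private* if
$$
\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta \tag{1}
$$
for every event $E$ and all $S,S'$ that differ by adding or removing one element. A *preprocessor* $P$ maps a dataset $X$ to a random multiset of records from $X$. Only $\mathcal A(P(X))$ is released.

### 2.1 Greedy Deduplication

The greedy rule scans $X$ in a uniformly random order and keeps each record that is not similar to one already kept. Denote its output by $G(X)$. The following version of the attack of Debenedetti et al. (2024) shows that the random order does not make this rule safe.

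**Example 2.2.** Let the universe consist of *spokes*, which are pairwise dissimilar, and *hubs*, which are similar to everything. Let $\mathcal A$ output 1 with probability $\frac12e^{-s}$, where $s$ is the number of spokes it receives, and 0 otherwise. This learner is $(1,0)$-private.

On a dataset of $m$ spokes, $\mathcal A\circ G$ outputs 1 with probability $\frac12e^{-m}$. After one hub is added, it does so with probability at least $1/(2m+2)$, because the hub may be scanned first. Taking $m=20$ shows that $\mathcal A\circ G$ is not even $(10,0.02)$-private.

### 2.2 Independent Greedy Deduplication

The trouble in Example 2.2 is that the spokes disappear together. The *independent greedy* rule $P_{\mathrm{ig}}$ removes this correlation. For each $v\in X$ it runs $G(X)$ with a fresh random order, and it keeps $v$ if that run does.

**Theorem 2.3.** *The rule $P_{\mathrm{ig}}$ keeps every unique record, and keeps at most one record of each family in expectation. For each $v\in X$, it keeps a record similar to $v$ with probability at least $1-1/e$. If $\mathcal A$ is $(\varepsilon,\delta)$-private with $\varepsilon>0$, and $a=e^\varepsilon-1$, then $\mathcal A\circ P_{\mathrm{ig}}$ is $\big(a,\ \delta(e^a-1)/a\big)$-private.*

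The proof is in Appendix B. As $\varepsilon\to0$, both privacy parameters grow by a factor of only $1+O(\varepsilon)$.

## 3 Privacy for Families

We now state the guarantee that deduplication was meant to provide.

**Definition 3.1 (Family privacy).** An algorithm is *$(\varepsilon,\delta)$-family-private* if it satisfies (1), in both directions, for the inputs $X$ and $X\setminus K$, for every dataset $X$ and every family $K\subseteq X$.

A single record is a family, so this implies ordinary privacy. Families may overlap, and there may be exponentially many of them. The rule $P_{\mathrm{ig}}$ does not provide family privacy. Adding $m$ hubs to $m$ spokes halves the expected number of retained spokes, which a noisy count detects. Weighting each record by $1/|N[v]|$ fails in the same way with a single hub.

A preprocessor could achieve privacy by discarding everything, so we also need a measure of what it keeps. We ask that every collection of distinct records be represented in proportion to its size.

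**Definition 3.2 (Retention).** A preprocessor $P$ has *retention $q$ at multiplicity $\kappa$* if, for every dataset $X$ of multiplicity at most $\kappa$ and every scattered $I\subseteq X$,
$$
\mathbb E\min\{|P(X)\cap N[I]|,\ |I|\}\ \ge\ q\,|I|.
$$
Here repeated elements of $P(X)$ are counted with their repetitions.

The standard approach keeps each record with probability about $\varepsilon/\kappa$. It has retention of that order and protects only families of size $O(\kappa)$. Some dependence on $\kappa$ is unavoidable, even with unlimited computation.

**Theorem 3.3.** *Let $\kappa\ge29$ and $\varepsilon\le1$. There is a similarity relation with the following property. Suppose that $\mathcal A\circ P$ is $(\varepsilon,\delta)$-family-private for every $(1,0)$-private learner $\mathcal A$, and that $P$ has retention $q$ at multiplicity $\kappa$. Then*
$$
q\le \frac{9\varepsilon}{\lfloor\log_{29}\kappa\rfloor}+18\delta .
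$$

We prove Theorem 3.3 in Appendix C.

## 4 Theta Sampling

Our rule uses the *theta body* $\mathrm{TH}(X)$ (Lovász, 1979; Grötschel et al., 1988). This is the set of all $x\in\mathbb R^X$ for which there are a unit vector $c$ and vectors $(z_v)_{v\in X}$ with
$$
x_v=\langle c,z_v\rangle=\|z_v\|^2\ \text{ for all }v,\qquad \langle z_u,z_v\rangle=0\ \text{ for all distinct }u\sim v .
$$
These conditions are linear in the Gram matrix of the vectors, so $\mathrm{TH}(X)$ is a compact convex subset of $[0,1]^X$. It contains the indicator of every scattered set, and its points give each family total weight at most 1.

**Definition 4.1.** Fix an integer $L\ge1$, and set $\eta=1/L$ and $\beta=1+\eta$. Let $x^X$ be the maximizer over $\mathrm{TH}(X)$ of the strictly concave function
$$
F(x)=\sum_{v}\Big(2x_v-\frac{x_v^{\beta}}{\beta}\Big).
$$
The *theta weights* are $w^X_v=(x_v^X)^\beta$ for $v\in X$, and $w^X_v=0$ otherwise. *Theta sampling* at rate $p$ outputs $\mathrm{Poisson}(p\,w^X_v)$ copies of each record $v$, independently across records.

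**Theorem 4.2.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/e$, and let $P$ be theta sampling at rate*
$$
p=\frac{\varepsilon^2}{3000\,L\ln(1/\delta)}.
$$
*For every similarity relation, the following hold.*

1. *If $\mathcal A$ is $(1,\delta)$-private, then $\mathcal A\circ P$ is $(\varepsilon,2\delta)$-family-private.*
2. *Every unique record has weight 1, and every family has total weight at most 1.*
3. *If $X$ has multiplicity at most $\kappa$ and $L\ge\log_2(2\kappa)$, then $w^X(N[I])\ge|I|/4$ for every scattered $I\subseteq X$. Consequently, $P$ has retention $p/8$ at multiplicity $\kappa$.*
4. *The weights can be computed to $b$ bits in time polynomial in $|X|$, $L$ and $b$. Part 1 remains true for any approximate weights $\tilde w^X$ with $\|\sqrt{\tilde w^X}-\sqrt{w^X}\|_2\le1/2$.*

Square roots are taken coordinatewise. The multiplicity appears only in part 3, so underestimating it can cost accuracy but never privacy.

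The proof is in Appendix D. For intuition, return to Example 2.2 with $m\ge2$ spokes and any number of hubs. Every partial derivative of $F$ lies between 1 and 2. Giving the hubs a total of $s$ gains at most $2s$, while the spokes lose at least $ms$. The hubs therefore receive weight zero, and the spokes are unaffected.

In general, a family does affect other weights, possibly those of records far away from it. However, it contributes at most 2 to the objective. The curvature of $F$ turns this into a bound in Hellinger distance.

**Lemma 4.3.** *For every dataset $X$ and every family $K\subseteq X$,*
$$
\big\|\sqrt{w^X}-\sqrt{w^{X\setminus K}}\big\|_2^2\le 4L .
$$

This does not bound the sensitivity in the usual sense. It allows $n$ weights to change by $1/\sqrt n$ each, for a total change of $\sqrt n$. Group privacy would then give nothing.

The key observation is that such a diffuse change is hidden by the randomness of sampling, even from someone who sees the sample. A change that is concentrated on a few records may be visible in the sample, but it is hidden by the learner. Every change that is small in Hellinger distance splits into these two kinds. Write $S_\lambda$ for the multiset with independent $\mathrm{Poisson}(\lambda_v)$ counts.

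**Lemma 4.4.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/e$, and let $\mathcal A$ be $(1,\delta)$-private. Let $\lambda,\lambda'$ be finitely supported nonnegative vectors with*
$$
\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2\le\frac{\varepsilon^2}{300\ln(1/\delta)}.
$$
*Then $\Pr[\mathcal A(S_\lambda)\in E]\le e^\varepsilon\Pr[\mathcal A(S_{\lambda'})\in E]+2\delta$ for every event $E$.*

We next describe two consequences of Theorem 4.2.

### Learning from Copied Data

Suppose that an adversary starts from $m$ pairwise dissimilar originals and expands each into a family. The families may have very different sizes, and copies of different originals may be similar to each other. The learner is not told which records are the originals.

**Corollary 4.5.** *Let $X$ have multiplicity at most $\kappa$, be a union of $m$ families, and contain a scattered set $I$ of size $m$. Let $\ell\ge0$ be a loss with $|\ell(h,u)-\ell(h,v)|\le\gamma$ for every hypothesis $h$ and all $u\sim v$. Suppose that $\mathcal A$ is $(1,\delta)$-private and that, given at least $n_0\ge1$ independent draws from any distribution on $X$, it returns with probability at least $0.95$ a hypothesis of expected loss at most $\alpha$.*

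*Take $P$ as in Theorem 4.2 with $L=\lceil\log_2(2\kappa)\rceil$. If $m\ge96n_0/p$, then with probability at least $0.9$ the family-private algorithm $\mathcal A\circ P$ returns $h$ with*
$$
\frac1m\sum_{v\in I}\ell(h,v)\le4\alpha+\gamma .
$$

The proof is in Appendix E.

### Records with Several Owners

Suppose that each record has a set of owners, such as the participants in an email thread. Call two records similar if they share an owner. The records of any one owner form a family. Theorem 4.2 therefore protects the removal of an owner together with all of their records, including the information about who else owned those records.

The guarantee does not depend on the number of owners per record. With $L\ge\log_2(2\kappa)$, the expected sample size is at least $p/4$ times the largest number of records with pairwise disjoint sets of owners.

## 5 Discussion

Our bounds on retention agree in their dependence on $\kappa$, but differ by a factor of order $\log(1/\delta)/\varepsilon$. We do not know which bound is closer to the truth. Lemma 4.4 also requires $\delta>0$, so Theorem 4.2 does not give pure differential privacy.

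Unlike independent greedy deduplication, theta sampling subsamples even the unique records. This increases the statistical error as well as the error due to privacy. We have not optimized the constants, and they are too large for direct use. It is open whether a rule can keep all unique records and provide family privacy at the cost of a polylogarithmically smaller privacy parameter for the learner.

Finally, both rules deduplicate in expectation. Each fixed family contributes few records on average, but a particular output can contain similar records. Applications that need a literally scattered output would require a further idea.

## A Additional Related Work Details

The stability of random greedy independent sets, Lemma B.2 below, is due to Censor-Hillel et al. (2016). We include a short proof for completeness. Lemma B.1 is a form of the standard argument for privacy amplification by subsampling. The idea that sampling alone can hide small relative changes appears in Chaudhuri and Mishra (2006) and Gehrke et al. (2012).

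Raskhodnikova and Smith (2016) use a strictly convex program over flows to obtain a stable version of a graph's degree sequence. We use the same principle, but need stability of the weights of individual records. Concave objectives over sets such as the theta body go back to work on graph entropy (Csiszár et al., 1990). Theorem 3.3 is an analogue of the logarithmic lower bounds for smooth approximations of the maximum due to Epasto et al. (2020).

## B Proof of Theorem 2.3

The first lemma is also used in Appendix D.

**Lemma B.1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-private with $\varepsilon>0$, let $a=e^\varepsilon-1$, and fix an event $E$. Let $g(\lambda)=\Pr[\mathcal A(S)\in E]$, where the counts of $S$ are independent with means $\lambda_v$, and are either all Bernoulli or all Poisson. Then, with $\Delta=\|\lambda-\lambda'\|_1$,*
$$
g(\lambda)\le e^{a\Delta}g(\lambda')+\delta\,\frac{e^{a\Delta}-1}{a}.
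$$

*Proof.* For a fixed multiset $S$, let $f(S)=\Pr[\mathcal A(S)\in E]$. If $S$ and $S'$ differ by one element, then (1) gives
$$
|f(S)-f(S')|\le a\min\{f(S),f(S')\}+\delta .
$$
In the Bernoulli case, $\partial_vg=\mathbb E[f(S\cup\{v\})-f(S\setminus\{v\})]$. In the Poisson case, $\partial_vg=\mathbb E[f(S+v)-f(S)]$. In both cases $S$ is one of the two multisets being compared, so $|\partial_vg|\le ag+\delta$.

Traverse the segment from $\lambda'$ to $\lambda$ in unit time. The derivative of $g+\delta/a$ along it is at most $a\Delta(g+\delta/a)$. Hence $g(\lambda)+\delta/a\le e^{a\Delta}(g(\lambda')+\delta/a)$. ∎

**Lemma B.2.** *Let $v\in X$. Run $G$ on $X$ in a uniformly random order, and on $X\setminus\{v\}$ in the induced order. Then $\mathbb E|G(X)\,\triangle\,G(X\setminus\{v\})|\le1$.*

*Proof.* We use induction on $n=|X|$. The case $n=1$ is immediate. Let $d=|N[v]|-1$, and condition on the first record $u$. The order of the other records is still uniform.

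- If $u=v$, then $G(X)=\{v\}\cup G(X\setminus N[v])$. The set $X\setminus N[v]$ is obtained from $X\setminus\{v\}$ by $d$ deletions. By induction and the triangle inequality, the expected difference is at most $1+d$.
- If $u\in N[v]\setminus\{v\}$, both outputs equal $\{u\}\cup G(X\setminus N[u])$.
- Otherwise, both runs keep $u$. They continue on $X\setminus N[u]$ with and without $v$, so the expected difference is at most 1 by induction.

The average is at most $\big((1+d)+(n-1-d)\big)/n=1$. ∎

*Proof of Theorem 2.3.* The rule $P_{\mathrm{ig}}$ keeps records independently with probabilities $\lambda^X_u=\Pr[u\in G(X)]$. The set $G(X)$ is a maximal scattered subset of $X$. Therefore $\lambda^X_u=1$ for unique $u$, $\lambda^X(K)\le1$ for every family $K$, and $\lambda^X(N[v])\ge1$ for every $v$. The probability of keeping nothing from $N[v]$ is at most $e^{-\lambda^X(N[v])}\le1/e$.

Lemma B.2 gives $\|\lambda^X-\lambda^{X\setminus\{v\}}\|_1\le1$. The privacy claim now follows from Lemma B.1. ∎

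## C Proof of Theorem 3.3

Let $m=\lfloor\log_{29}\kappa\rfloor$, and let $J$ be a set of $\sum_{i=1}^m29^{m-i}$ *columns*. The universe is $J\times[m]$. Two distinct records are similar exactly when they lie in different columns.

We may assume that $P$ commutes in distribution with permutations of the columns. Otherwise, replace it by $Y\mapsto\pi^{-1}P(\pi Y)$ for a uniformly random permutation $\pi$ of $J$. This preserves retention. It also preserves the privacy hypothesis, because $\mathcal A\circ\pi^{-1}$ is private whenever $\mathcal A$ is, and (1) is preserved under mixtures.

**A private test.** For $T\subseteq J$ and a multiset $S$, let $S_T$ be the part of $S$ in the columns of $T$. Define
$$
\phi_T(S)=|S_T|\min\{1,m/|S|\},\qquad \phi_T(\emptyset)=0 .
$$
This quantity lies in $[0,m]$, is additive in $T$, and satisfies $\phi_J(S)=\min\{|S|,m\}$. Adding an element to $S$ changes it by at most 1. Indeed, the change is 0 or 1 if $|S|<m$, and is at most $m/(|S|+1)$ in absolute value otherwise.

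Consider the learner that outputs 1 with probability $(1+\phi_T(S))/(2m+2)$, and 0 otherwise. Both output probabilities are at least $1/(2m+2)$ and change by at most that amount, so the learner is $(1,0)$-private.

Write $\Phi_T(Y)=\mathbb E\,\phi_T(P(Y))$. If $Y$ and $Y'$ differ by a family, then family privacy gives
$$
1+\Phi_T(Y)\le e^\varepsilon(1+\Phi_T(Y'))+(2m+2)\delta .
$$
Since $\varepsilon\le1$, it follows that
$$
\Phi_T(Y)\le e\,\Phi_T(Y')+\zeta,\qquad\text{where }\zeta=2\varepsilon+2(m+1)\delta. \tag{2}
$$

**The dataset.** Say that column $j$ has height $i$ if it contains exactly the records $(j,1),\dots,(j,i)$. Let $X$ have $29^{m-i}$ columns of height $i$ for each $i\in[m]$. Then $|X|=\sum_i i\,29^{m-i}\le29^m\le\kappa$. The tallest column is a scattered set $I$ of size $m$ with $N[I]=X$. Hence $s:=\Phi_J(X)\ge qm$.

Let $T$ be either the set of columns of even height or the set of columns of odd height. The top records of the columns in $T$ form a family. Remove this family to obtain $X'$.

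In $X'$, the columns of $T$ that had height 1 are empty. For $i\ge2$, the $29^{m-i}$ columns of $T$ that had height $i$ now have the same height as $29^{m-i+1}$ columns outside $T$. By symmetry, columns of equal height contribute equally to $\Phi_J(X')$. Therefore $\Phi_T(X')\le\Phi_J(X')/30$. Applying (2) once to $T$ and once to $J$ gives
$$
\Phi_T(X)\le\frac e{30}(es+\zeta)+\zeta\le\frac s4+1.1\,\zeta .
$$
Adding the two choices of $T$ yields $s\le s/2+2.2\zeta$. Thus $qm\le4.4\zeta\le9\varepsilon+9(m+1)\delta$, which proves the theorem. ∎

## D Proof of Theorem 4.2

We first record three properties of the theta body.

**Lemma D.1.** *Let $x\in\mathrm{TH}(X)$.*

- *(a) For every family $K\subseteq X$, we have $x(K)\le1$.*
- *(b) For $Y\subseteq X$, the restriction of $x$ to $Y$ lies in $\mathrm{TH}(Y)$. Conversely, every point of $\mathrm{TH}(Y)$, extended by zeros, lies in $\mathrm{TH}(X)$.*
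- *(c) Let $I\subseteq X$ be scattered. The vector that equals 1 on $I$, 0 on $N[I]\setminus I$, and $x$ elsewhere lies in $\mathrm{TH}(X)$.*

*Proof.* For (a), the vectors $z_v$ with $v\in K$ are orthogonal. Hence $x(K)=\langle c,\sum_{K}z_v\rangle\le\|\sum_Kz_v\|=\sqrt{x(K)}$. For (b), delete vectors or add zero vectors. For (c), replace $z_v$ by $c$ on $I$ and by 0 on $N[I]\setminus I$. Every record that is similar to a different record in $I$ now has the zero vector, so all orthogonality conditions hold. ∎

Write $x=x^X$. The first-order condition for optimality states that
$$
\sum_v(2-x_v^\eta)(x_v-y_v)\ge0\qquad\text{for all }y\in\mathrm{TH}(X). \tag{3}
$$

**Lemma D.2.** *For every $y\in\mathrm{TH}(X)$,*
$$
\sum_v\big(x_v^{\beta/2}-y_v^{\beta/2}\big)^2\le(L+1)\big(F(x)-F(y)\big).
$$

*Proof.* Expanding the definition of $F$ gives
$$
F(x)-F(y)=\sum_v(2-x_v^\eta)(x_v-y_v)+\frac1\beta\sum_v\big(y_v^\beta+\eta x_v^\beta-\beta y_vx_v^\eta\big).
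$$
The first sum is nonnegative by (3). For $a,b\ge0$, the AM–GM inequality with weights $(1-\eta)/\beta$ and $2\eta/\beta$ gives
$$
(1-\eta)a^\beta+2\eta(ab)^{\beta/2}\ge\beta ab^\eta .
$$
Equivalently, $a^\beta+\eta b^\beta-\beta ab^\eta\ge\eta(a^{\beta/2}-b^{\beta/2})^2$. Apply this to each term of the second sum with $a=y_v$ and $b=x_v$, and use $\beta/\eta=L+1$. ∎

*Proof of Lemma 4.3.* Let $y$ be $x^{X\setminus K}$ extended by zeros. By Lemma D.1(b), $y\in\mathrm{TH}(X)$, and the restriction of $x$ to $X\setminus K$ is feasible for the program that $y$ solves. By Lemma D.1(a),
$$
F(x)\le F(x|_{X\setminus K})+2x(K)\le F(y)+2 .
$$
Lemma D.2 now bounds the squared distance by $2(L+1)\le4L$. ∎

*Proof of Lemma 4.4.* Put $\Lambda=\ln(1/\delta)\ge1$, $t=4\Lambda/\varepsilon\ge4$, and $H=\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2$. Let $D$ be the set of coordinates $v$ for which $\lambda_v,\lambda'_v>0$ and $r_v:=\ln(\lambda_v/\lambda'_v)$ satisfies $|r_v|\le1/t$. Define $\nu$ to equal $\lambda'$ on $D$ and $\lambda$ elsewhere. We compare $\lambda$ with $\nu$, and then $\nu$ with $\lambda'$.

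**Step 1: coordinates in $D$.** Let $Q_v$ be the counts of $S_\lambda$. The log-likelihood ratio of $S_\lambda$ against $S_\nu$ is
$$
Z=\sum_{v\in D}(Q_vr_v-\lambda_v+\lambda'_v).
$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$
\ln\mathbb E\,e^{tZ}=\sum_{v\in D}\lambda_v\big(e^{tr_v}-1+t(e^{-r_v}-1)\big)\le2t^2\sum_{v\in D}\lambda_vr_v^2 .
$$
For $|r|\le1$ we have $|1-e^{-r/2}|\ge|r|/3$. Hence $\lambda_vr_v^2\le9(\sqrt{\lambda_v}-\sqrt{\lambda'_v})^2$ on $D$, and the right side is at most $18t^2H\le\Lambda$. By Markov's inequality,
$$
\Pr[Z>\varepsilon/2]\le e^{\Lambda-t\varepsilon/2}=\delta .
$$
Outside this event, the likelihood ratio is at most $e^{\varepsilon/2}$. Therefore
$$
\Pr[\mathcal A(S_\lambda)\in E]\le e^{\varepsilon/2}\Pr[\mathcal A(S_\nu)\in E]+\delta. \tag{4}
$$

**Step 2: coordinates outside $D$.** Suppose that $v\notin D$ and that $\lambda_v,\lambda'_v$ are not both zero. The ratio
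$$
\frac{|\sqrt{\lambda_v}-\sqrt{\lambda'_v}|}{\sqrt{\lambda_v}+\sqrt{\lambda'_v}}
$$
equals 1 if one of them is zero, and equals $\tanh(|r_v|/4)$ otherwise. In either case it is at least $\tanh(1/(4t))\ge1/(5t)$. Thus $|\lambda_v-\lambda'_v|\le5t(\sqrt{\lambda_v}-\sqrt{\lambda'_v})^2$, and
$$
\|\nu-\lambda'\|_1\le5tH\le\varepsilon/15 .
$$
Lemma B.1, with $a=e-1<2$, gives
$$
\Pr[\mathcal A(S_\nu)\in E]\le e^{\varepsilon/2}\Pr[\mathcal A(S_{\lambda'})\in E]+\delta/10. \tag{5}
$$
Substituting (5) into (4) proves the lemma. ∎

*Proof of Theorem 4.2.*

**Part 1.** We prove it directly for approximate weights as in part 4. By Lemma 4.3 and the triangle inequality,
$$
\big\|\sqrt{\tilde w^X}-\sqrt{\tilde w^{X\setminus K}}\big\|_2\le2\sqrt L+1\le3\sqrt L .
$$
Let $\lambda=p\tilde w^X$ and $\lambda'=p\tilde w^{X\setminus K}$. Then $\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2\le9Lp\le\varepsilon^2/(300\ln(1/\delta))$. Apply Lemma 4.4 in both directions.

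**Part 2.** Since $w^X_v\le x_v$, Lemma D.1(a) gives $w^X(K)\le1$. For a scattered set $I$, substitute the vector of Lemma D.1(c) into (3). This gives
$$
\sum_{v\in I}(2-x_v^\eta)\le\sum_{u\in N[I]}(2-x_u^\eta)x_u. \tag{6}
$$
If $v$ is unique, taking $I=\{v\}$ shows that $x_v=1$, and so $w^X_v=1$.

**Part 3.** Let $I$ be nonempty. The left side of (6) is at least $|I|$, and the right side is at most $2x(N[I])$. Hence $x(N[I])\ge|I|/2$. By Jensen's inequality and the bound $|N[I]|\le\kappa|I|$,
$$
w^X(N[I])\ge x(N[I])\Big(\frac{x(N[I])}{|N[I]|}\Big)^{\eta}\ge\frac{|I|}2(2\kappa)^{-1/L}\ge\frac{|I|}4 .
$$
The number of sampled records in $N[I]$ therefore stochastically dominates a sum of $|I|$ independent $\mathrm{Poisson}(p/4)$ variables. Counting only the nonzero terms of this sum shows that the retention is at least $1-e^{-p/4}\ge p/8$.

**Part 4.** The body $\mathrm{TH}(X)$ lies in the unit cube, contains the simplex $\{y\ge0:y(X)\le1\}$, and has a polynomial-time weak separation oracle. The function $F$ is concave, has partial derivatives bounded by 2 on the cube, and can be evaluated efficiently to any precision. The ellipsoid method therefore finds $y\in\mathrm{TH}(X)$ with $F(y)\ge F(x)-\xi$ in time polynomial in $|X|$, $L$ and $\log(1/\xi)$ (Grötschel et al., 1988, Chapters 4 and 9). By Lemma D.2, the weights $\tilde w_v=y_v^\beta$ satisfy $\|\sqrt{\tilde w}-\sqrt{w^X}\|_2^2\le(L+1)\xi$. Taking $\xi=4^{-b-1}/(L+1)$ gives $|\tilde w_v-w^X_v|\le2^{-b}$ for every $v$. ∎

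## E Proof of Corollary 4.5

Write $w=w^X$ and $\mu=w/w(X)$. Parts 2 and 3 of Theorem 4.2 give $m/4\le w(X)\le m$.

The sample consists of a Poisson number of independent draws from $\mu$, with mean $p\,w(X)\ge24n_0$. A Poisson variable with mean $z$ is below $z/2$ with probability at most $e^{-z/8}$. Thus there are fewer than $n_0$ draws with probability at most $e^{-3}<0.05$. With probability at least $0.9$, the output $h$ therefore satisfies $\mathbb E_{u\sim\mu}\ell(h,u)\le\alpha$.

Fix such an $h$. For $s\ge0$, let $I_s=\{v\in I:\ell(h,v)>s+\gamma\}$. This set is scattered, and every record of $N[I_s]$ has loss greater than $s$. By part 3 of Theorem 4.2,
$$
|I_s|\le4\,w(\{u:\ell(h,u)>s\}).
$$
Integrating over $s\ge0$ gives
$$
\sum_{v\in I}\big(\ell(h,v)-\gamma\big)_+\le4\sum_{u\in X}w_u\,\ell(h,u)\le4m\alpha .
$$
Dividing by $m$ proves the corollary. ∎
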